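# Near-optimal tradeoffs between state copies and evolution time: application to spectral cutoff certification and von Neumann entropy estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato et al. estimate the entropy of an unknown state $\rho$ in two stages. They certify a cutoff $\lambda$ below which the spectrum has mass at most $\eta$, and then apply a polynomial of degree about $1/\lambda$ to reach error $\varepsilon$. Both stages use copies of $\rho$ and the evolution $e^{-i\rho t}$. We ask whether additional copies can replace evolution time. All bounds here are worst-case, omit logarithmic factors, and assume $\lambda\le\varepsilon,\eta\le1/\mathrm{polylog}(1/\lambda)$ and dimension at least $1/\lambda$. With fewer than $\lambda^{-2}$ copies, under arbitrary joint processing, certification requires evolution time $\lambda^{-1}\eta^{-1/2}$ and estimation requires $\lambda^{-1}\varepsilon^{-1}$. These times are already attained with $\eta^{-1}$ and $\varepsilon^{-2}$ copies, respectively. With $\lambda^{-2}$ copies no evolution is needed. We also treat sequences of basis-independent circuits with fewer than $\lambda^{-2}$ input copies each, in which time $t$ is charged $t^2$ copies, as in density matrix exponentiation. In this class, the estimation cost $\lambda^{-2}\varepsilon^{-2}$ of Kato et al. is optimal, and the optimal certification cost is $\lambda^{-2}\eta^{-1}$. The main tool is a polynomial method that tolerates nearly quadratically many copies of the Hamiltonian itself.

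## I. Introduction

### A. Background

Estimators based on quantum singular value transformation (QSVT) [2] use an unknown state $\rho$ in two roles. It is the operator to which a polynomial is applied, and it is the input on which the result is measured. The first role requires a block-encoding or the evolution $e^{-i\rho t}$. Density matrix exponentiation (DME) supplies evolution time $t$ from about $t^2$ copies [3].

Kato et al. [1] let the state determine the degree of the polynomial. Let $C(x)$ be the total mass of the eigenvalues of $\rho$ that are at most $x$. Their first stage finds a cutoff $\lambda$ with $C(\lambda)\le\eta$, in total evolution time $\tilde O(\lambda^{-1}\eta^{-2})$. Their second stage estimates $S(\rho)=-\operatorname{tr}[\rho\log\rho]$ in total time $\tilde O(\lambda^{-1}\varepsilon^{-2})$. With virtual DME, the two stages consume $\tilde O(\lambda^{-2}\eta^{-2})$ and $\tilde O(\lambda^{-2}\varepsilon^{-2})$ copies.

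Each bound multiplies a resolution cost by a precision cost. It is not clear that the product is necessary, because here the Hamiltonian and the input are the same matrix. Every input copy reveals something about the Hamiltonian. An algorithm could, for example, estimate low moments of $\rho$ precisely by joint measurements, and spend evolution time only on what those moments miss.

### B. Summary of the work

We prove that such strategies cannot remove the product in the worst case. For errors below an inverse polylogarithm of $1/\lambda$, and $\eta\ge\lambda$, an algorithm with at most $\lambda^{-2}/\mathrm{polylog}(1/\lambda)$ copies needs time
$$
\tilde\Omega(\lambda^{-1}\eta^{-1/2})\ \text{ for certification},\qquad
\tilde\Omega(\lambda^{-1}\varepsilon^{-1})\ \text{ for estimation}.
$$
This is Theorem 2, and it places no restriction on how the copies are processed. Both bounds are attained up to logarithms, and the copy threshold cannot be raised by more than logarithms when $\varepsilon,\eta\ge\lambda$ (Proposition 4).

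Splitting an algorithm into short circuits can lower its DME cost, so that cost needs a separate bound. Theorem 3 gives one for basis-independent circuits, each with fewer input copies than the threshold, when $\varepsilon,\eta\ge\lambda$. Up to logarithms, the second stage of Ref. [1] is optimal in this class. The first stage can be improved by a factor $1/\eta$ and no more.

Both theorems follow from Theorem 7. On an explicit family of $d$-dimensional spectra, the acceptance probability of a time-$T$ algorithm, averaged over the eigenbasis, has approximate degree $O(1+T/d)$. Nearly $d^2$ copies can be supplied without raising this degree.

### C. Relation to prior works

For copies alone, nearly quadratic lower bounds for spectral problems were proved by Fanizza, O'Donnell, and Wadhwa [4], Lee and Jo [5], and Wang [6]. Together with the estimator of Chen, Gao, and Wang [7], Ref. [6] determines the copy complexity of entropy estimation in terms of the dimension.

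Copy bounds imply query bounds with a square-root loss [8]. That method cannot prove our result. Under a cutoff promise, $\tilde O(\lambda^{-2}+\varepsilon^{-2})$ copies suffice (Proposition 4), so it yields at most $\lambda^{-1}+\varepsilon^{-1}$, up to logarithms. A two-point argument yields the product, but only for fewer than about $\varepsilon^{-2}$ copies. Ref. [1] already uses that many as inputs.

Huang et al. [9] reduce the multiplicative overhead in the purified-query model under a rank promise. They also give another functional for which a product is necessary. Product lower bounds are known for ground-state energy estimation [10], where the guiding state need not determine the Hamiltonian. Tradeoffs between copies and queries are known for approximate counting with pure subset states [11]. We know of no earlier tight tradeoff for these spectral tasks when a mixed state serves in both roles.

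We use the polynomial method [12], standard unitary character integrals [13], and the moment-matching idea of Refs. [4–6]. Our spectra are built from level sets of a Chebyshev polynomial. Liu [14] uses essentially the same path for single-copy moment estimation. The new steps are a trace-norm bound for complex values of the spectral parameters, and its use to remove the copies from the polynomial degree. The upper bounds adapt known methods [7, 15] and are included to show tightness.

## II. Preliminary

### A. Problem setup

Let $\rho$ be a state on $\mathbb C^N$. Logarithms are natural unless a base is shown, and $L=\log(1/\lambda)$. Tildes hide powers of logarithms of $N$, $1/\lambda$, $1/\varepsilon$, and $1/\eta$.

An **$(n,T)$-algorithm** receives $n$ copies of $\rho$. It alternates arbitrary $\rho$-independent unitaries with controlled evolutions $e^{\pm i\rho t}$ of total duration at most $T$, and then measures. Ancillas are unlimited, and the durations may be arbitrarily short. We also allow controlled queries to the block-encoding
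$$
B(\rho)=\begin{pmatrix}\rho&\sqrt{1-\rho^2}\\ \sqrt{1-\rho^2}&-\rho\end{pmatrix},
$$
each counted as duration 2. The lower bounds therefore cover this coherent-access model as well.

We study two tasks, each with success probability at least $2/3$.

- **Certification.** Accept if $C(\lambda)\le\eta/2$, and reject if $C(\lambda/4)>\eta$.
- **Estimation.** Estimate $S(\rho)$ within $\varepsilon$, given that $C(\lambda)\le c_0\varepsilon/\log(N/(\lambda\varepsilon))$. Here $c_0$ is a small absolute constant.

Estimation is the second stage of Ref. [1], and certification is the decision form of the first. To see this, write $\lambda_{\eta/2}=\sup\{x\le1:C(x)\le\eta/2\}$. The search in Ref. [1] returns $\hat\lambda\ge\lambda_{\eta/2}/4$ with $C(\hat\lambda)\le\eta$. Any such search solves certification: give it the budget it needs when $\lambda_{\eta/2}\ge\lambda$, and accept if it returns $\hat\lambda\ge\lambda/4$.

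Conversely, run an amplified certification test at $\lambda=1/2,1/4,\dots$ and return $\lambda/4$ at the first acceptance. This finds a certified cutoff of at least $\lambda_{\eta/2}/8$.

A **protocol** is a sequence of $(n_i,T_i)$-algorithms, called circuits, chosen adaptively from earlier outcomes. Only classical information passes between circuits. Its **DME cost** is
$$
\mathcal K=\max_{\text{runs}}\sum_i(1+T_i^2).
$$
Up to logarithms, this is the accounting in Lemma 1 of Ref. [1]. We do not charge for additional input copies.

A protocol is **basis-independent** if the outcome distribution of each circuit is unchanged by $\rho\mapsto U\rho U^\dagger$. This holds whenever the input copies are touched only through controlled permutations and functions of $\rho$. In particular, it holds for both stages of Ref. [1].

### B. Inequalities for bounded polynomials

Let $\mathbf v_h\in\{\pm1\}^m$ have its first $h$ entries equal to $+1$ and the rest equal to $-1$. The next lemma collects two standard consequences of low degree.

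**Lemma 1.** Let $A:[-1,1]^m\to[0,1]$ be symmetric and uniformly within $\delta\le1/2$ of a real polynomial $P$ of degree at most $D$. For $0\le\xi\le1/2$ and integers $1\le h\le m$,
$$
\big|\sqrt{A(\xi\mathbf 1)}-\sqrt{A(\mathbf 0)}\big|\le2D\xi+3\sqrt\delta,\tag{1}
$$
$$
|A(\mathbf v_h)-A(\mathbf v_0)|\le8D^2h/m+2\delta.\tag{2}
$$

*Proof.* The trigonometric polynomial $P(\cos\phi\cdot\mathbf 1)+\delta$ takes values in $[0,2]$. By the Fejér–Riesz theorem, it equals $|Q(e^{i\phi})|^2$ with $\deg Q\le D$. By Bernstein's inequality, $|Q(e^{i\phi})|$ is $\sqrt2D$-Lipschitz in $\phi$. It differs from $\sqrt{A(\cos\phi\cdot\mathbf 1)}$ by at most $\sqrt{2\delta}$. Since $\sqrt2\arcsin\xi\le2\xi$, Eq. (1) follows.

Averaging $P(\mathbf v_h)$ over permutations of the coordinates gives a polynomial $p(h)$ of degree at most $D$ [12]. At $h=0,\dots,m$ it is within $\delta$ of $A(\mathbf v_h)$, so $|p(h)|\le2$ there. Let $M=\max_{[0,m]}|p'|$. Then $|p|\le2+M/2$ on $[0,m]$, and Markov's inequality gives $M\le(2D^2/m)(2+M/2)$. If $D^2\le m/2$, this yields $M\le8D^2/m$ and hence Eq. (2). Otherwise Eq. (2) is trivial. ∎

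## III. Results overview

### A. Total evolution time

**Theorem 2 (Copies versus evolution time).** There is an absolute constant $c>0$ such that the following holds. Let $k\ge4$ be even, let $0<\lambda,\varepsilon,\eta\le ck^{-3}$, and let $N\ge1/\lambda$. Put $n_k=k^{-5}\lambda^{-2+4/k}$.

(a) Every $(n,T)$-algorithm for estimation with $n\le c(n_k+\varepsilon^{-2})$ has
$$
T\ge c\,k^{-5}\lambda^{-1}\varepsilon^{-1}.
$$
This holds even under the promise $C(\lambda)=0$.

(b) If $\eta\ge\lambda$, every $(n,T)$-algorithm for certification with $n\le cn_k$ has
$$
T\ge c\,k^{-7/2}\lambda^{-1}\eta^{-1/2}.
$$

Two choices of $k$ are useful. For fixed $\gamma>0$ and sufficiently small parameters, a constant $k\ge8/\gamma$ allows $\lambda^{-2+\gamma}$ copies and loses no logarithmic factor in $T$. Taking $k\approx L$ allows order $\lambda^{-2}/L^5$ copies and loses at most $O(L^5)$.

### B. DME cost and tightness

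**Theorem 3 (DME cost).** Let $\lambda$ be sufficiently small, $N\ge1/\lambda$, and $\lambda\le\varepsilon,\eta\le L^{-7}$. Consider basis-independent protocols in which every circuit has at most $\lambda^{-2}L^{-11}$ input copies. Then estimation requires $\mathcal K=\Omega(\lambda^{-2}\varepsilon^{-2}L^{-21})$, and certification requires $\mathcal K=\Omega(\lambda^{-2}\eta^{-1}L^{-14})$.

**Proposition 4 (Matching algorithms).** Let $\lambda,\varepsilon,\eta\in(0,1/2]$. There are basis-independent algorithms with the following resources.

(a) Estimation uses $n=\tilde O(\varepsilon^{-2})$ and $T=\tilde O(\lambda^{-1}\varepsilon^{-1})$.

(b) Certification uses $n=O(\eta^{-1})$ and $T=\tilde O(\lambda^{-1}\eta^{-1/2})$.

(c) With $T=0$, estimation uses $n=\tilde O(\lambda^{-2}+\varepsilon^{-2})$, and certification uses $n=\tilde O(\lambda^{-2}+\eta^{-2})$.

| Task | Time in Ref. [1] | Optimal time | DME cost in Ref. [1] | Optimal DME cost |
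|---|---|---|---|---|
| Certification | $\lambda^{-1}\eta^{-2}$ | $\lambda^{-1}\eta^{-1/2}$ | $\lambda^{-2}\eta^{-2}$ | $\lambda^{-2}\eta^{-1}$ |
| Estimation | $\lambda^{-1}\varepsilon^{-2}$ | $\lambda^{-1}\varepsilon^{-1}$ | $\lambda^{-2}\varepsilon^{-2}$ | $\lambda^{-2}\varepsilon^{-2}$ |

**Table I.** Costs up to logarithms, for $\lambda\le\varepsilon,\eta\le L^{-7}$ and $N\ge1/\lambda$. The optimal times hold for every copy budget between that of Proposition 4(a) or (b) and $\lambda^{-2}/\mathrm{polylog}(1/\lambda)$. The last column refers to the class in Theorem 3.

## IV. Low-degree polynomials in the presence of copies

### A. A family of spectra

Fix an even $k\ge4$ and an integer $m\ge2$, and set
$$
d=km,\qquad b=\cosh(1/k),\qquad \omega=\frac{b-1}{bd}.
$$
Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. For $x\in[-1,1]$, define $w_1(x),\dots,w_k(x)\in[b-1,b+1]$ by
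$$
\prod_{j=1}^k\big(t+w_j(x)\big)=2^{1-k}\big(\mathcal T_k(b+t)-x\big).\tag{3}
$$
Thus the numbers $b-w_j(x)$ are the solutions of $\mathcal T_k(u)=x$, with multiplicity. For $\mathbf x\in[-1,1]^m$, let $\rho_{\mathbf x}$ be the diagonal matrix with the $d$ entries $w_j(x_i)/(bd)$. We regard $\mathbb C^d$ as a fixed subspace of $\mathbb C^N$.

**Lemma 5 (Spectral properties).**

(i) Each $\rho_{\mathbf x}$ is a state on $\mathbb C^d$ with spectrum in $[\omega,2/d]$, and $0.48\le k^2d\omega\le0.5$.

(ii) The state $\rho_{\mathbf v_h}$ has $h$ eigenvalues equal to $\omega$. All $d$ eigenvalues of $\rho_{\mathbf v_0}$ are at least $8\omega$.

(iii) For $0\le\xi\le1/2$, we have $S(\rho_{\mathbf 0})-S(\rho_{\xi\mathbf 1})\ge\xi/(2k^3)$.

*Proof.* The coefficient of $t^{k-1}$ in Eq. (3) gives $\sum_jw_j(x)=bk$, so the trace is one. The bounds on $\omega$ follow from $t^2/2-5t^4/24\le1-\operatorname{sech}t\le t^2/2$ at $t=1/k$. This proves (i).

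For $x=1$, the largest solution of $\mathcal T_k(u)=x$ is the simple root $u=1$. For $x=-1$, it is $\cos(\pi/k)$. Since $1-\cos(\pi/k)\ge4/k^2$ and $b-1\le0.51/k^2$, we obtain (ii).

For (iii), write
$$
S(\rho_{x\mathbf 1})=\log(bd)-\frac1{bk}\sum_jw_j\log w_j.
$$
For $0\le x\le1/2$ the roots are simple, and $\sum_jw_j'=0$. Hence $\Phi(t)=\sum_jw_j'\log(w_j+t)$ tends to zero as $t\to\infty$. Differentiating the logarithm of Eq. (3) in $x$ gives $\Phi'(t)=-1/(\mathcal T_k(b+t)-x)$. Substituting $b+t=\cosh(v/k)$, we find
$$
\Phi(0)=\int_0^\infty\frac{dt}{\mathcal T_k(b+t)-x}
\ge\frac1{k^2}\int_1^\infty\frac{v\,dv}{\cosh v}\ge\frac2{ek^2}.
$$
The derivative of the entropy is therefore $-\Phi(0)/(bk)\le-1/(2k^3)$. ∎

### B. Continuation to complex spectra

We now realize the same spectra by non-Hermitian matrices that are affine in the parameters. In this subsection, $w_j$ means $w_j(0)$. On $\mathbb C^k\otimes\mathbb C^m$, with $j$ taken modulo $k$, define
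$$
X(\mathbf z)=\rho_{\mathbf 0}+\frac1{bd}\sum_{j=1}^k|j+1\rangle\langle j|\otimes Z_j,
\qquad
\rho_{\mathbf 0}=\frac1{bd}\sum_{j=1}^kw_j|j\rangle\langle j|\otimes I.
$$
Here $Z_1=\dots=Z_{k-1}=I/2$, and $Z_k=Z=\operatorname{diag}(\mathbf z)$ for $\mathbf z\in\mathbb C^m$.

The matrix $bd\,X(\mathbf z)$ is a direct sum of $m$ cyclic blocks. Since $k$ is even, the $i$th block has characteristic polynomial
$$
\prod_j(\zeta-w_j)-2^{1-k}z_i=2^{1-k}\big(\mathcal T_k(b-\zeta)-z_i\big).
$$
So $X(\mathbf x)$ and $\rho_{\mathbf x}$ have the same eigenvalues, with algebraic multiplicity, for $\mathbf x\in[-1,1]^m$.

Define the operator-valued polynomial
$$
\Sigma_n(\mathbf z)=\mathbb E_U\big(UX(\mathbf z)U^\dagger\big)^{\otimes n},
$$
where $U$ is Haar distributed on $U(d)$. By Schur–Weyl duality, this is the orthogonal projection of $X^{\otimes n}$ onto the span of the permutation operators. It therefore depends only on the traces of the powers of $X$. Consequently,
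$$
\Sigma_n(\mathbf x)=\mathbb E_U(U\rho_{\mathbf x}U^\dagger)^{\otimes n}\qquad(\mathbf x\in[-1,1]^m).\tag{4}
$$

**Lemma 6 (Trace norm on a polydisc).** Let $R>0$. If
$$
n\le\frac{d^2}{2k}(mR)^{-2/k},
$$
then $\|\Sigma_n(\mathbf z)\|_1\le2$ whenever $\max_i|z_i|\le R$.

*Proof.* We first average over a subgroup that fixes $\rho_{\mathbf 0}$. Let $W=\bigoplus_jW_j$ with independent Haar unitaries $W_j\in U(m)$. Put $X_W=WX(\mathbf z)W^\dagger$ and $Y=\mathbb E_WX_W^{\otimes n}$.

The full Haar average maps $Y$ to $\Sigma_n(\mathbf z)$ and does not increase the trace norm. Since $\operatorname{tr}\rho_{\mathbf 0}=1$, Hölder's inequality gives
$$
\|\Sigma_n(\mathbf z)\|_1^2\le\big\|Y(\rho_{\mathbf 0}^{-1/2})^{\otimes n}\big\|_2^2
=\mathbb E_{W,W'}\big(\operatorname{tr}[X_W\rho_{\mathbf 0}^{-1}X_{W'}^\dagger]\big)^n,
$$
where $W'$ is an independent copy of $W$. The matrices $Q_j=W_j^\dagger W_j'$ are independent and Haar distributed. The trace on the right equals
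$$
1+\frac1{bd}\sum_{j=1}^k\frac{g_j}{w_j},\qquad g_j=\operatorname{tr}[Z_jQ_jZ_j^\dagger Q_{j+1}^\dagger].
$$

Multiplying $Q_j$ by $e^{i\theta}$ multiplies $g_j$ by $e^{i\theta}$ and $g_{j-1}$ by $e^{-i\theta}$. A monomial in the $g_j$ thus has mean zero unless all $k$ exponents agree. It follows that
$$
\|\Sigma_n(\mathbf z)\|_1^2\le\sum_{0\le\ell\le n/k}\frac{n!}{(n-k\ell)!\,(\ell!)^k}\,
\frac{\mathbb E\prod_jg_j^\ell}{(bd)^{k\ell}\prod_jw_j^\ell}.\tag{5}
$$

We evaluate these means with characters. Let $\mu$ range over partitions with at most $m$ rows. Let $\chi_\mu$ be the corresponding polynomial character of $GL(m)$, let $\Delta_\mu=\chi_\mu(I)$, and let $f^\mu$ be the dimension of the corresponding symmetric-group representation. For all complex matrices $M,M'$ and Haar distributed $Q$, Schur–Weyl duality and Schur orthogonality give
$$
(\operatorname{tr}M)^\ell=\sum_{|\mu|=\ell}f^\mu\chi_\mu(M),
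$$
$$
\mathbb E\,\chi_\mu(MQ)\chi_\nu(Q^\dagger M')=\delta_{\mu\nu}\frac{\chi_\mu(MM')}{\Delta_\mu},
\qquad
\mathbb E\,\chi_\mu(MQM'Q^\dagger)=\frac{\chi_\mu(M)\chi_\mu(M')}{\Delta_\mu}.
$$
Expand each $g_j^\ell$ by the first identity. Integrate $Q_1,\dots,Q_{k-1}$ by the second, and then $Q_k$ by the third. The result is
$$
\mathbb E\prod_jg_j^\ell=4^{(1-k)\ell}\sum_{|\mu|=\ell}\Big(\frac{f^\mu}{\Delta_\mu}\Big)^k|\chi_\mu(Z)|^2.\tag{6}
$$
In particular, every term of Eq. (5) is nonnegative.

The hook-content formula [13] gives
$$
\frac{\ell!\,\Delta_\mu}{f^\mu}=\prod_{(r,s)\in\mu}(m+s-r)\ge(m/e)^\ell.
$$
Indeed, a column of height $h\le m$ contributes at least $m(m-1)\cdots(m-h+1)\ge(m!)^{h/m}\ge(m/e)^h$. Also $|\chi_\mu(Z)|\le R^\ell\Delta_\mu$, and Eq. (3) gives $\prod_jw_j=2^{1-k}\cosh1$.

Insert these facts and $n!/(n-k\ell)!\le n^{k\ell}$ into Eqs. (5) and (6). We obtain $\|\Sigma_n(\mathbf z)\|_1^2\le\sum_\mu\Delta_\mu^2\,y^{|\mu|}$, where
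$$
y=\frac{2R^2}{\cosh1}\Big(\frac{en}{2bdm}\Big)^k\le R^2\Big(\frac{2kn}{d^2}\Big)^k\le\frac1{m^2}.
$$
By the Cauchy identity [13], the sum equals $(1-y)^{-m^2}$. This is at most 4 for $m\ge2$. ∎

### C. The degree bound

We next replace each use of the Hamiltonian by one more copy of the state. This increases the norm of the measured operator by a large factor. Lemma 6 lets us absorb that factor, because the degree will depend only on its logarithm.

**Theorem 7 (Polynomial method with copies).** Let $A(\mathbf x)$ be the acceptance probability of an $(n,T)$-algorithm on $U\rho_{\mathbf x}U^\dagger$, averaged over Haar distributed $U\in U(d)$. Let $0<\delta\le1/2$ and $R\ge2$, and put
$$
J=\lceil12T/d+\log_2(2/\delta)\rceil.
$$
Suppose that
$$
n+J\le\frac{d^2}{2k}(mR)^{-2/k}.\tag{7}
$$
Then $A$ is uniformly within $\delta$, on $[-1,1]^m$, of a real polynomial of degree at most $D=\lfloor5J\log d/\log R\rfloor$.

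In particular, taking $R=d$, the degree is at most $5J$ whenever $n+J\le d^{2-4/k}/(2k)$.

*Proof.* Let $V(\rho)$ be the circuit and $\Pi$ its accepting projector. Expand every oracle call in $V(\rho)^\dagger\Pi V(\rho)$ as a power series in $\rho$. The part of order $j$ is a linear combination of products containing $j$ factors $\rho$, each acting on one register, separated by $\rho$-independent contractions. Let $\alpha_j$ be the sum of the absolute values of its coefficients.

An evolution of duration $t$ has majorant series $e^{tr}$. A query to $B(\rho)$ has majorant $2-\sqrt{1-r^2}+r$, which is at most $e^{2r}$ for $0\le r\le1/2$. Hence
$$
\sum_j\alpha_jr^j\le e^{2Tr}\qquad(0\le r\le1/2).
$$
Our states have norm at most $2/d$, and $d\ge8$. Dropping the orders above $J$ therefore changes the acceptance probability by at most
$$
\sum_{j>J}\alpha_j(2/d)^j\le2^{-J}e^{8T/d}\le\delta/2.
$$

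In each remaining product, write every inserted factor as
$$
\rho=\sum_{a,a'\le d}\operatorname{tr}\big[\,|a'\rangle\langle a|\,\rho\big]\,|a\rangle\langle a'|.
$$
The order-$j$ part of the acceptance probability then takes the form $\operatorname{tr}[M_j\rho^{\otimes(n+j)}]$. Here $M_j$ is independent of $\rho$, and $\|M_j\|\le\alpha_jd^{2j}$. By Eq. (4), $A$ is within $\delta/2$ on $[-1,1]^m$ of the polynomial
$$
\tilde A(\mathbf z)=\sum_{j=0}^J\operatorname{tr}[M_j\Sigma_{n+j}(\mathbf z)].
$$

By Eq. (7), Lemma 6 applies to every summand. On the polydisc of radius $R$,
$$
|\tilde A(\mathbf z)|\le2\sum_{j\le J}\alpha_jd^{2j}\le2d^{3J}\sum_j\alpha_jd^{-j}\le2d^{3J}e^{2T/d}\le\tfrac12d^{4J}.
$$
Fix $\mathbf x\in[-1,1]^m$ and apply Cauchy's estimate to $t\mapsto\tilde A(t\mathbf x)$. The homogeneous part of $\tilde A$ of degree $\ell$ has modulus at most $\frac12d^{4J}R^{-\ell}$ at $\mathbf x$. The parts of degree above $D$ therefore contribute at most
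$$
d^{4J}R^{-(D+1)}\le d^{-J}\le\delta/2.
$$
Discard them and take the real part. ∎

The function $A$ is symmetric, since permuting the $x_i$ preserves the spectrum. Lemma 1 therefore applies to it.

## V. Lower bounds: application to certification and entropy estimation

Assume that $k^3\lambda$, $k^3\varepsilon$, and $k^3\eta$ are below a small constant. We choose a pair of inputs for each task.

*Estimation.* Choose $m$ so that $\lambda<\omega\le2\lambda$, and put $\xi=6k^3\varepsilon\le1/2$. By Lemma 5, the states $\rho_{\mathbf 0}$ and $\rho_{\xi\mathbf 1}$ both have $C(\lambda)=0$. Their entropies differ by at least $3\varepsilon$.

*Certification.* Choose $m$ so that $\lambda/8<\omega\le\lambda/4$, and put $h=\lfloor\eta/\omega\rfloor+1$. By Lemma 5, $\rho_{\mathbf v_0}$ has $C(\lambda)=0$, while $\rho_{\mathbf v_h}$ has $C(\lambda/4)\ge h\omega>\eta$.

Both choices of $m$ exist because $\omega$ is proportional to $1/m$. In both cases,
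$$
d=\Theta(k^{-2}\lambda^{-1}),\qquad d\le1/\lambda,\qquad m=\Theta(k^{-3}\lambda^{-1}).\tag{8}
$$
For $\eta\ge\lambda$ we also have $h/m=O(k^3\eta)$, so $h\le m$. A correct algorithm distinguishes the relevant pair with probability at least $2/3$ in every eigenbasis.

### A. Total evolution time

*Proof of Theorem 2.* Implied constants do not depend on $c$. We use Theorem 7 with $R=d$ and $\delta=10^{-3}$, so $J=O(1+T/d)$. By Eq. (8),
$$
\frac{d^{2-4/k}}{2k}=\Omega(n_k),\qquad \frac{d^{2-4/k}}{2k}\ge\frac m2.\tag{9}
$$

For (b), suppose that $T$ is below the stated bound. Since $k^3\eta\le c$, we have $J=O(\sqrt{c/(k^3\eta)})$. As $\eta\ge\lambda$, this is $O(\sqrt{cm})$. By Eq. (9), Theorem 7 applies when $c$ is small. Equation (2) then gives
$$
|A(\mathbf v_h)-A(\mathbf v_0)|\le O(c)+0.002.
$$
Correctness requires at least $1/3$, a contradiction.

For (a), first assume $\varepsilon^{-2}\le n_k$, and suppose that $T$ is below the stated bound. Since $k^3\varepsilon\le c$, we have $J=O(c/(k^3\varepsilon))$, and so $n+J=O(cn_k)$. Theorem 7 applies, and Eq. (1) gives
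$$
\big|\sqrt{A(\xi\mathbf 1)}-\sqrt{A(\mathbf 0)}\big|\le O(c)+0.1.
$$
Correctness requires at least $\sqrt{2/3}-\sqrt{1/3}>0.23$, a contradiction.

Now assume $\varepsilon^{-2}>n_k$, so $n\le2c\varepsilon^{-2}$. Here a two-point argument suffices. Let $r=\lfloor1/(4\lambda)\rfloor$, and let $\sigma_\theta$ be diagonal with $r$ eigenvalues $(1+\theta)/(2r)$ and $r$ eigenvalues $(1-\theta)/(2r)$. Take $\theta=1/4$ and $\theta=1/4+12\varepsilon$.

Both states have $C(\lambda)=0$. Their entropies differ by at least $3\varepsilon$, because $dS/d\theta=-\operatorname{artanh}\theta$. Exchanging the input copies changes any acceptance probability by $O(\sqrt n\,\varepsilon)=O(\sqrt c)$, as it does for $n$ coin flips. The states differ by $O(\lambda\varepsilon)$ in operator norm, so exchanging the oracles changes it by $O(T\lambda\varepsilon)$. Hence $T=\Omega(\lambda^{-1}\varepsilon^{-1})$. ∎

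### B. DME cost

*Proof of Theorem 3.* We may assume $\mathcal K\le\lambda^{-4}$, since otherwise both bounds hold. Every run then has at most $\lambda^{-4}$ circuits, each with $T_i\le\lambda^{-2}$. Let $k$ be the least even integer that is at least $100L^2$, and take $R=2^k$ and $\delta=\lambda^5$.

Consider one circuit and write $q=T_i/d$. Then $J\le12q+8L=O(L^4/\lambda)$. The right side of Eq. (7) is $\Theta(\lambda^{-2}L^{-10})$, so Theorem 7 applies. Since $\log d\le L$ and $\log R\ge69L^2$, the degree satisfies
$$
D\le\Big\lfloor\frac{60q+40L}{69L}\Big\rfloor\le q.\tag{10}
$$
In particular, $D=0$ when $q\le1$. By basis independence, averaging over $U$ has no effect. So the probability of every set of outcomes of this circuit is within $\delta$ of a polynomial of degree at most $T_i/d$.

For certification, Eq. (2) bounds the total variation distance between the two outcome distributions of the circuit by $8(T_i/d)^2h/m+2\delta$. Couple the two executions circuit by circuit. The distance between the full transcripts is then at most the largest sum of these bounds along a run. Thus
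$$
\frac13\le\frac{8\mathcal Kh}{d^2m}+2\lambda.
$$
This gives $\mathcal K=\Omega(d^2m/h)=\Omega(\lambda^{-2}\eta^{-1}k^{-7})$, as claimed.

For estimation, let $P$ and $Q$ be the two outcome distributions of one circuit, and put $r=(P-Q)/(P+Q)$. Their squared Hellinger distance satisfies
$$
H^2=\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2\le\sum_yr(y)^2\big(P(y)+Q(y)\big).
$$
We group outcomes by likelihood ratio, as in Ref. [16]. Those with $|r|\le\delta$ contribute at most $2\delta^2$. Split the others into $O(L)$ sets, on each of which $r$ has one sign and varies by at most a factor of two. Such a set $E$ contributes at most
$$
4\,\frac{(P(E)-Q(E))^2}{P(E)+Q(E)}\le8\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2.
$$
Equations (1) and (10) now give $H^2=O\big(L(\xi^2T_i^2/d^2+\delta)\big)$.

The overlap $1-H^2/2$ of a protocol is at least the overlap of its first circuit times the smallest overlap of a continuation. By induction, the squared Hellinger distance between full transcripts is at most the largest sum of the circuit values along a run. Correctness requires it to be at least $1/9$. Therefore
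$$
\frac19\le O\big(L\xi^2\mathcal K/d^2+L\lambda\big).
$$
This gives $\mathcal K=\Omega(\lambda^{-2}\varepsilon^{-2}k^{-10}L^{-1})$, as claimed. ∎

## VI. Matching algorithms

*Proof of Proposition 4(a) and (b).* Suppose a circuit leaves each eigenvector of $\rho$ unchanged and sets a flag with probability $g(p)$, where $p$ is the eigenvalue. Store $n$ copies of $\rho$. Prepare an index in uniform superposition, and use controlled swaps to apply the circuit once to the indexed copy.

The input $\rho^{\otimes n}$ is a mixture of products of eigenvectors. Condition on one such product, with eigenvalues $p_1,\dots,p_n$. The operation preserves this product and has flag probability $a=\frac1n\sum_ig(p_i)$. Amplitude estimation therefore needs reflections only on the index and the ancillas.

With $O(M)$ calls, amplitude estimation returns $a$ within $2\pi\sqrt a/M+\pi^2/M^2$, with probability at least $8/\pi^2$ [15, Theorem 12]. Over the mixture, $a$ has mean $\bar a=\operatorname{tr}[\rho g(\rho)]$ and variance at most $\bar a/n$. The whole procedure is basis-independent.

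For certification, use phase estimation to precision $\lambda/4$ with failure probability $\eta/100$, and flag estimates below $5\lambda/8$. One call takes time $\tilde O(1/\lambda)$. The two cases have $\bar a\le0.51\eta$ and $\bar a\ge0.99\eta$. By Chebyshev's inequality, $n=O(1/\eta)$ and $M=O(\eta^{-1/2})$ distinguish them.

For estimation, use the QSVT Hadamard test of Ref. [1, Lemma 1 and Sec. V]. In time $\tilde O(1/\lambda)$ it gives a function $g$ with
$$
\big|\alpha(2g(p)-1)-\log\pi+\log p\big|\le\varepsilon/4\quad(\lambda\le p\le1),
\qquad\alpha=2\log(2\pi/\lambda).
$$
Eigenvalues at most $\lambda$ have total entropy at most $C(\lambda)\log(N/C(\lambda))$, by concavity. They contribute $O(\alpha C(\lambda))$ to the estimator. Under the promise, these two terms sum to at most $\varepsilon/4$. Taking $n=O(\alpha^2/\varepsilon^2)$ and $M=O(\alpha/\varepsilon)$ completes the proof. ∎

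Each algorithm is a single circuit. Their DME costs are $\tilde O(\lambda^{-2}\varepsilon^{-2})$ for estimation and $\tilde O(\lambda^{-2}\eta^{-1})$ for certification. Ref. [1] attains the first cost with only one input copy per circuit. Part (c) is proved in the Appendix.

## VII. Conclusion

In the range of Table I, and up to logarithms, additional copies do not reduce the worst-case evolution time of Proposition 4(a) and (b) until there are about $\lambda^{-2}$ of them. At that point the copies solve both tasks alone. Consequently, a basis-independent protocol can improve polynomially on the DME estimation cost of Ref. [1] only by giving some circuit nearly $\lambda^{-2}$ input copies.

We have not optimized the logarithmic factors, and we have not determined the optimal time for copy budgets below those of Proposition 4(a) and (b). Theorem 3 assumes basis independence, while Theorem 2 does not. Neither theorem covers queries to a unitary that prepares a purification of $\rho$.

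## Appendix: Estimation and certification from copies alone

We use the permutation estimator of Chen, Gao, and Wang [7], with a Poisson number of copies.

**Lemma 8.** Let $f(x)=\sum_{a\ge1}f_ax^a$ be entire with real coefficients. Suppose $|f^{(j)}(x)|\le\beta\tau^{j-1}$ for all $j\ge1$ and $x\in[0,1]$. Then $\operatorname{tr}f(\rho)$ has an unbiased estimator that uses $\mathrm{Poisson}(n)$ copies and has variance at most $\beta^2e^{\tau^2/n}/n$.

*Proof.* Let $K_a$ be the average of the $a$-cycles on $a$ registers. Measure
$$
\hat F=\sum_af_an^{-a}\sum_{\substack{i_1,\dots,i_a\\ \text{distinct}}}K_a^{(i_1,\dots,i_a)}.
$$
The expected number of ordered $a$-tuples is $n^a$, so the mean is $\operatorname{tr}f(\rho)$. Grouping pairs of tuples by their number $j$ of shared registers gives
$$
\operatorname{Var}\hat F=\sum_{j\ge1}\frac{\operatorname{tr}[\rho^{\otimes j}F_j^2]}{j!\,n^j},\qquad
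F_j=\sum_{a\ge j}\frac{a!\,f_a}{(a-j)!}\operatorname{tr}_{j+1,\dots,a}\big[K_a(I\otimes\rho^{\otimes(a-j)})\big].
$$
All sums converge absolutely, since $|f_a|\le\beta\tau^{a-1}/a!$.

Lemma 4.2 of Ref. [7] states, for polynomial $f$, that $F_j$ is $K_j$ times an operator diagonal in the product eigenbasis. Its entry at eigenvalues $p_1,\dots,p_j$ is the average of $f^{(j)}(\sum_it_ip_i)$ over $t$ uniform on the simplex. The identity extends to our $f$ by taking limits. Hence $\|F_j\|\le\beta\tau^{j-1}$, and summing over $j$ proves the claim. ∎

*Proof of Proposition 4(c).* By Lemma 8, $O(\tau^2+\beta^2/s^2)$ copies estimate $\operatorname{tr}f(\rho)$ within $s$ with high constant probability. We may abort if the Poisson variable exceeds a constant multiple of its mean.

For estimation, take $\tau=\lambda^{-1}\log(8/\varepsilon)$ and
$$
f(x)=xG(x),\qquad G(x)=\int_0^\tau\frac{e^{-xt}-e^{-t}}t\,dt.
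$$
Extending the integral to infinity gives $-\log x$. Thus $0\le G(x)\le-\log x$ on $(0,1]$, and the gap is at most $\varepsilon/8$ for $x\ge\lambda$. With the tail bound of Sec. VI, the bias is at most $\varepsilon/2$.

On $[0,1]$ we have $G\le1+\log\tau$. For $j\ge1$ we also have $|G^{(j)}|\le\tau^j/j$ and $|xG^{(j)}(x)|\le\tau^{j-1}$. Since $f^{(j)}=xG^{(j)}+jG^{(j-1)}$, Lemma 8 applies with $\beta=3+\log\tau$. Take $s=\varepsilon/2$.

For certification, take $f(x)=x\Pr[\mathrm{Poisson}(\nu x)\le r]$, where $\nu=2r/\lambda$ and $r=\Theta(\log(1/\eta))$ is a sufficiently large integer. Poisson tail bounds give $\operatorname{tr}f(\rho)\le0.51\eta$ in the accepting case and $\operatorname{tr}f(\rho)\ge0.99\eta$ in the rejecting case. Moreover,
$$
f'(x)=\mathbb E\,\psi(\mathrm{Poisson}(\nu x)),\qquad\psi(i)=\mathbf 1_{i\le r}-(r+1)\mathbf 1_{i=r+1}.
$$
Each further derivative replaces $\psi$ by $\nu$ times its forward difference. Lemma 8 therefore applies with $\beta=r+1$ and $\tau=2\nu$. Take $s=\eta/5$. ∎
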